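# Ghost Groups in Discriminative Feature Grouping

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature grouping aims to find sets of features that share a coefficient. The Discriminative Feature Grouping (DFG) method of Han and Zhang penalizes triples of coefficients in order to keep similar groups apart. In this paper, we ask how many large groups it can return as the number $d$ of features grows. The answer is zero, one, or unboundedly many. Assume Gaussian noise, a bounded signal-to-noise ratio per feature, and a well-conditioned design with at least $d$ samples. With probability tending to one, and whatever the tuning, two groups of linear size force *ghost groups* at the dyadic points between them. These form an exact arithmetic progression of length $d^{\Omega(1)}$. For block designs with well-separated true groups, a small fixed noise level $\sigma$, and regularization of constant strength per feature, we identify all the large groups. The number with at least $\delta d$ features is of order $\delta^{-\Theta(\sigma^2)}$, down to groups of size $O(\log d)$. In this block setting we also show that a symmetric polyhedral regularizer on $r$-tuples, added to pairwise fusion, avoids ghost groups if and only if it is an ordered weighted sum.

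## Introduction

The groups returned by a feature grouping method are often the object of interest, for instance as candidate sets of co-regulated genes. The generalized fused Lasso (GFLasso) (Friedman et al. 2007), the clustered Lasso (She 2010), and OSCAR (Bondell and Reich 2008) produce groups by penalizing pairs of coefficients. Han and Zhang (2015) observed that such methods tend to merge similar groups. Their DFG method adds a term that pulls each coefficient toward the average of every two others.

The existing theory for DFG keeps $d$ fixed (Han and Zhang 2015), as does the general theory of pattern convergence (Hejný et al. 2024). For growing $d$, Hu and Lu (2019) and Celentano (2019) showed that symmetric regularizers act approximately coordinatewise under orthogonal or independent Gaussian designs. Those approximations are in mean square and do not detect exact ties. Exact groups are understood for pairwise fusion of direct observations. There, under regularity conditions, the solution path has only finitely many large splits (Radchenko and Mukherjee 2017).

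However, a regularizer on triples has kinks at places where no pair of coefficients is tied. Once two groups have formed, their midpoint attracts other features. If enough features arrive, they form a third group, which creates new midpoints. It is therefore natural to ask whether DFG can return exactly two large groups, or any other finite number above one.

In this paper, we show that it cannot when the noise is Gaussian, the design is well conditioned, and the coefficients are of the order of their standard errors (Theorem 2). For regularization of constant strength, the same conclusion holds for strongly correlated designs, provided the column norms are bounded and the Gram matrix has a bounded inverse (Theorem 1). For block designs at low noise, we determine where the large groups lie and how many there are (Theorem 3), and which polyhedral regularizers avoid the phenomenon (Theorem 4). To our knowledge, ghost groups of this kind have not been described before.

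**Notations:** The data are $\mathbf X\in\mathbb R^{n\times d}$ and $\mathbf y\in\mathbb R^n$, and $\mathbf C=\mathbf X^T\mathbf X$. We write $\|\cdot\|$ for the Euclidean norm, $\|\mathbf x\|_{\mathbf H}^2=\mathbf x^T\mathbf H\mathbf x$, and $\mathbf e_i$ for a coordinate vector. For a coefficient vector $\boldsymbol\beta$, the *group at* $w$ is $\{i:\beta_i=w\}$. Its size divided by $d$ is its *mass* $m(w)$, and $m_{(j)}$ is the $j$th largest mass. The variables $U,V,U_2,U_3,\dots$ are independent uniform draws from the coordinates of $\boldsymbol\beta$.

## Background

In this section, we recall the DFG method. It solves

$$\min_{\boldsymbol\beta}\ \frac12\|\mathbf y-\mathbf X\boldsymbol\beta\|^2+\lambda_1\|\boldsymbol\beta\|_1+\lambda_2\sum_{i}\sum_{\substack{j<k\\ j,k\ne i}}\max\{|\beta_i-\beta_j|,|\beta_i-\beta_k|\}.\tag{1}$$

GFLasso uses $\lambda_2\sum_{j<k}|\beta_j-\beta_k|$ as the last term instead. Han and Zhang (2015) point out that

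$$\max\{|\beta_i-\beta_j|,|\beta_i-\beta_k|\}=\tfrac12|\beta_j-\beta_k|+\tfrac12|2\beta_i-\beta_j-\beta_k|.$$

Sum this identity over all ordered triples. Those with a repeated index contribute $3\sum_{j,k}|\beta_j-\beta_k|$ to the left-hand side. Hence the triple sum in problem (1) equals

$$\frac{d-6}{4}\sum_{j,k}|\beta_j-\beta_k|+\frac14\sum_{i,j,k}|2\beta_i-\beta_j-\beta_k|.\tag{2}$$

## Ghost Groups

In this section, we put these regularizers in a common form and explain how ghost groups arise.

### Regularizers on Tuples

A *kernel* is a permutation-invariant seminorm $h$ on $\mathbb R^r$ that vanishes on constant vectors. For $\theta=(\lambda,a,b)\in[0,\infty)^3$, define

$$\Omega(\boldsymbol\beta)=\lambda\|\boldsymbol\beta\|_1+\frac a{4d}\sum_{j,k}|\beta_j-\beta_k|+\frac b{rd^{r-1}}\sum_{i_1,\dots,i_r}h(\beta_{i_1},\dots,\beta_{i_r}).\tag{3}$$

Let $\widehat{\boldsymbol\beta}$ minimize $\frac12\|\mathbf y-\mathbf X\boldsymbol\beta\|^2+\Omega(\boldsymbol\beta)$. Unless stated otherwise, masses refer to $\widehat{\boldsymbol\beta}$.

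GFLasso is the case $h=0$. By Eq. (2), problem (1) is the case $\lambda=\lambda_1$, $b=d^2\lambda_2$, $a=(1-6/d)b$, with the *DFG kernel*

$$h(\mathbf x)=\tfrac14\big(|2x_1-x_2-x_3|+|2x_2-x_1-x_3|+|2x_3-x_1-x_2|\big).$$

### Capture of Features

The vector of *scores* $\mathbf g=\mathbf X^T(\mathbf y-\mathbf X\widehat{\boldsymbol\beta})$ belongs to $\partial\Omega(\widehat{\boldsymbol\beta})$. Associate with $\boldsymbol\beta$ the convex function

$$\Phi(x)=\lambda|x|+\tfrac a2\,\mathbb E|x-U|+b\,\mathbb E\,h(x,U_2,\dots,U_r).$$

Its slopes lie in $[-G,G]$, where $G=\lambda+a/2+b\,h(\mathbf e_1)$. Let $J(w)$ be the length of the interval $\partial\Phi(w)$.

**Lemma 1** *Let $\mathbf g\in\partial\Omega(\boldsymbol\beta)$.*

*(a) We have $g_i\in\partial\Phi(\beta_i)$ for all $i$. In particular, if $g_i$ is interior to $\partial\Phi(w)$, then $\beta_i=w$.*

*(b) Let $S_-,S_+$ be nonempty index sets with $\max_{S_-}\beta_i<\min_{S_+}\beta_i$. The average of $\mathbf g$ on $S_+$ exceeds its average on $S_-$ by at least $a(|S_-|+|S_+|)/(2d)$.*

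For the DFG kernel, $G=\lambda+a/2+b$ and

$$\Phi(x)=\lambda|x|+\tfrac a2\mathbb E|x-U|+\tfrac b2\mathbb E\big|x-\tfrac{U+V}2\big|+\tfrac b2\mathbb E|x-(2U-V)|,\tag{4}$$

$$J(w)=2\lambda\,\mathbb I(w=0)+a\,m(w)+b\,\mathbb P\big(\tfrac{U+V}2=w\big)+b\,\mathbb P(2U-V=w).\tag{5}$$

Thus groups at $u$ and $v$ open an interval of scores of length at least $b\,m(u)m(v)$ at the midpoint $(u+v)/2$, and another at the reflection $2u-v$. Every feature whose score falls inside such an interval receives exactly that coefficient. The main task is to show that these data-dependent intervals are populated.

**Remark 1** *That kinks attract an estimator is classical (Nikolova 2000). Lemma 1(a) is an exact, data-dependent counterpart of the approximate separability of Celentano (2019). Lemma 1(b) is a form of the splitting criterion for pairwise fusion (Hocking et al. 2011; Radchenko and Mukherjee 2017).*

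## Theoretical Analysis

In this section, we let $d\to\infty$ with constants $\kappa\ge1$ and $\sigma>0$ fixed. All proofs are in the appendix. We use two assumptions:

- ***A.1*** $\mathbf y=\mathbf X\boldsymbol\beta^*+\boldsymbol\epsilon$, where $\boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ and $\|\boldsymbol\beta^*\|^2\le\kappa d$;
- ***A.2*** $\mathbf X$ is deterministic, $C_{ii}\le\kappa$ for all $i$, and $\mathbf C\succeq\mathbf I/\kappa$.

Under this normalization, each least squares coefficient has standard error of order $\sigma$. Assumption A.2 requires $n\ge d$ but allows eigenvalues of order $d$.

Let $k_L$ be the number of eigenvalues of $\mathbf C$ above $L$, and set

$$\omega=\min_{L\in\{1,\dots,d\}}\frac{L(k_L+\log d)}{d}.$$

Under A.2 we always have $\omega=O(1/\log d)$. If only boundedly many eigenvalues exceed some constant, then $\omega=O(\log d/d)$.

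**Theorem 1** *Assume A.1 and A.2, and use the DFG kernel. For every $p\in(0,1/2]$ there are $q\in(0,1)$ and $\gamma>0$, depending only on $p,\kappa,\sigma$, with the following property. With probability tending to one, simultaneously for all $\theta\in[0,\kappa]^3$ with $b\ge1/\kappa$, if $u\ne v$ and $m(u),m(v)\ge p$, then:*

- *$m(2u-v)\ge pq$;*
- *$m\big(u+i2^{-k}(v-u)\big)\ge pq^k$ for all integers $k\ge0$ and $0\le i\le2^k$ with $pq^k\ge\omega^{1/5}$;*
- *$m_{(j)}\ge pj^{-\gamma}$ for every $j\ge2$ with $pj^{-\gamma}\ge\omega^{1/5}$.*

For well-conditioned designs, no restriction on the tuning is needed.

**Theorem 2** *Assume A.1, A.2 and $\mathbf C\preceq\kappa\mathbf I$. Then the conclusions of Theorem 1 hold for problem (1), with other constants $q$ and $\gamma$, simultaneously for all $\lambda_1,\lambda_2\ge0$.*

Theorem 2 covers cross-validation and oracle tuning alike. If $m_{(2)}$ stays bounded away from zero, then so does every $m_{(j)}$. Moreover, the estimate then contains $d^{\Omega(1)}$ groups, each of at least $d^{4/5}$ features, whose values are in exact arithmetic progression.

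We next show that two large groups do occur, and describe all the others. For this we use a block model:

- ***A.3*** The features are partitioned into $K$ true groups $\mathcal A_1,\dots,\mathcal A_K$, each of size at least $pd$, with $K$ and $p$ fixed. On $\mathcal A_k$, $\boldsymbol\beta^*$ equals $\mu_k$. The design is deterministic with $\mathbf C=\mathbf I+\mathbf R$, where $\mathbf R\succeq0$ and $R_{ij}$ depends only on the true groups of $i$ and $j$. The tuning satisfies $a,b\in[1/\kappa,\kappa]$ and $\lambda\in\{0\}\cup[1/\kappa,\kappa]$.

This includes orthogonal designs. Up to scaling, the covariance matrices in the synthetic experiments of Han and Zhang (2015) also have the form $\mathbf I+\mathbf R$.

Call $u_k$ the *primary value* of $\mathcal A_k$ if more than half of $\mathcal A_k$ receives the coefficient $u_k$. Let $\mathcal S$ consist of the primary values, together with $0$ if $\lambda>0$. Its *dyadic hull* is

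$$\mathcal D(\mathcal S)=\Big\{\sum_{u\in\mathcal S}t_uu:\ t_u\in\mathbb Z[\tfrac12],\ \sum_u t_u=1\Big\}.$$

Let $N(\delta)$ be the number of groups of mass at least $\delta$. Put $\delta_d=AK\log d/d$, where $A$ is a large absolute constant.

**Theorem 3** *Assume A.1 and A.3, and use the DFG kernel. Suppose that $K\ge2$ and that the $\mu_k$ differ pairwise by at least $3G/\sqrt p$. There are $\sigma_0,c_1,c_2>0$, depending only on $\kappa,p,K$, such that for every fixed $\sigma\le\sigma_0$, with probability tending to one, the primary values exist and are distinct, and:*

*(a) every $w$ with $m(w)\ge\delta_d$ belongs to $\mathcal D(\mathcal S)$;*

*(b) for each fixed choice of the coefficients $t_u$, the corresponding point of $\mathcal D(\mathcal S)$ has mass bounded below by a positive constant independent of $d$;*

*(c) for all $\delta\in[\delta_d,p/2]$,*

$$\tfrac14\,\delta^{-c_1\sigma^2}\le N(\delta)\le2(K+1)\,\delta^{-c_2\sigma^2}.$$

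Theorem 3 shows that the groups of linear size are indexed by a dense subset of the line, although the truth has only $K$ groups. At low noise the ghost groups have small mass, but that mass does not vanish as $d$ grows.

Finally, we ask which kernels avoid this behavior. Call $h$ *ghost-free* if the following holds in every instance of A.1 and A.3, for all sufficiently small fixed $\sigma$: with probability tending to one, the primary values exist and every other nonzero value has mass below $\delta_d$.

**Theorem 4** *(a) A kernel is ghost-free if every section $x\mapsto h(x,x_2,\dots,x_r)$ is differentiable outside $\{x_2,\dots,x_r\}$.*

*(b) A polyhedral kernel is ghost-free if and only if it is an ordered weighted sum, that is, a linear function of the sorted arguments $x_{(1)}\le\dots\le x_{(r)}$. For any other polyhedral kernel there is an orthogonal-design instance in which, for every small fixed $\sigma$, some nonzero, nonprimary value has mass bounded away from zero with probability tending to one.*

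In particular, GFLasso is ghost-free. Ordered weighted sums are the Lovász extensions of functions of cardinality, whose grouping effect was studied by Bach (2011). A polyhedral kernel cannot go beyond this class without creating ghost groups.

**Remark 2** *Theorem 4(a) gives a simple repair. Keep the pairwise term in Eq. (3), and take $h$ to be the sum of $\|(x_1-x_2,x_1-x_3)\|_s$ over cyclic permutations, with $1<s<\infty$ in place of the $\ell_\infty$ norm of problem (1). This kernel is differentiable away from constant vectors, so it is ghost-free.*

## Conclusion and Future Work

In this paper, we showed that the discriminating term of DFG creates groups of its own. Under the stated design and noise assumptions, two large groups generate unboundedly many. In block models at low noise, these groups fill the dyadic hull of the primary values and follow a power law. Our results do not cover $n<d$ or the adaptive version of DFG. It also remains open whether, at high noise, all large groups are generated by finitely many.

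## Appendix: Proofs

### Proof of Lemma 1

By the sum and chain rules, $\mathbf g$ is a sum of subgradients of the individual terms of Eq. (3). If $\mathbf s\in\partial h(\mathbf x)$, then $s_j$ is a subgradient of the section of $h$ in its $j$th variable. An index $i$ occupies each of the $r$ positions in $d^{r-1}$ tuples. By symmetry, the $h$-term therefore contributes to $g_i$ a subgradient of $b\,\mathbb E\,h(\cdot,U_2,\dots,U_r)$ at $\beta_i$. The pairwise term is the case $r=2$, $h=|x_1-x_2|/2$, and the $\ell_1$ term is separable. Monotonicity of $\partial\Phi$ now gives (a).

For (b), the argument above shows that the contributions of the $\ell_1$ term and the $h$-term are at least as large on $S_+$ as on $S_-$. The pairwise contribution is $\frac a{2d}\sum_js_{ij}$, where $s_{ij}=-s_{ji}\in[-1,1]$ and $s_{ij}=1$ when $\beta_i>\beta_j$.

Let $l$ be the number of coordinates that are at most $\max_{S_-}\beta_i$. When we average over $S_+$ or $S_-$, the terms internal to that set cancel. The average on $S_+$ is therefore at least $\frac a{2d}(2l-d+|S_+|)$, and the average on $S_-$ is at most $\frac a{2d}(2l-d-|S_-|)$. ∎

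### The Scores Have No Gaps

We first verify the bound on $\omega$. We have $\sum_{L\ge1}k_L\le\operatorname{tr}\mathbf C\le\kappa d$ and $\sum_{L\le\sqrt d}1/L\ge\frac12\log d$. So some $L\le\sqrt d$ has $Lk_L\le2\kappa d/\log d$, which gives $\omega=O(1/\log d)$. Also $\omega\ge\log d/d$ by definition.

**Lemma 2** *Assume A.1 and A.2, and use the DFG kernel. For every $\eta>0$ there is $c=c(\eta,\kappa,\sigma)>0$ such that the following holds with probability tending to one. For all $\theta\in[0,\kappa]^3$, every open interval $I\subset[-G+\eta,G-\eta]$ with $|I|\ge\omega^{1/5}$ contains at least $c|I|d$ scores.*

*Proof.* **Step 1: removing large eigenvalues.** Let $L$ attain the minimum defining $\omega$, and write $k=k_L$. Obtain $\mathbf H$ from $\mathbf C$ by replacing the eigenvalues above $L$ with $L$. Let $\mathcal V$ be the $k$-dimensional span of the corresponding eigenvectors. Then $\mathbf I/\kappa\preceq\mathbf H\preceq\mathbf C$ and $\mathbf H\preceq L\mathbf I$. Define

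$$B(\mathbf x)=\arg\min_{\boldsymbol\beta}\tfrac12\|\boldsymbol\beta-\mathbf x\|_{\mathbf H}^2+\Omega(\boldsymbol\beta),\qquad\Gamma(\mathbf x)=\mathbf H(\mathbf x-B(\mathbf x))\in\partial\Omega(B(\mathbf x)).$$

Let $\mathbf z=\mathbf C^{-1}\mathbf X^T\mathbf y\sim\mathcal N(\boldsymbol\beta^*,\sigma^2\mathbf C^{-1})$, so that $\mathbf g=\mathbf C(\mathbf z-\widehat{\boldsymbol\beta})$. For $\mathbf v=(\mathbf H^{-1}-\mathbf C^{-1})\mathbf g$ we have $\mathbf H(\mathbf z+\mathbf v-\widehat{\boldsymbol\beta})=\mathbf g$. Since $G\le3\kappa$, it follows that

$$\mathbf g=\Gamma(\mathbf z+\mathbf v),\qquad\mathbf v\in\mathcal V,\qquad\|\mathbf v\|\le3\kappa\sqrt d/L.\tag{6}$$

We will prove the claim for $\Gamma(\mathbf z+\mathbf v)$ uniformly over this ball of vectors $\mathbf v$.

Write $\Delta$ for the change between two inputs. Monotonicity of $\partial\Omega$ gives $\langle\Delta\Gamma,\Delta B\rangle\ge0$, that is,

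$$\|\Delta\Gamma\|_{\mathbf H^{-1}}^2\le\langle\Delta\Gamma,\Delta\mathbf x\rangle.\tag{7}$$

Hence $\|\Delta\Gamma\|_{\mathbf H^{-1}}\le\|\Delta\mathbf x\|_{\mathbf H}$ and $\|\Delta\Gamma\|\le\sqrt L\,\|\Delta\mathbf x\|_{\mathbf H}$. In particular, $s\mapsto\Gamma_i(\mathbf x+s\mathbf e_i)$ is Lipschitz with constant $H_{ii}\le\kappa$.

The three terms of Eq. (3), without their coefficients $\lambda,a,b$, are each $\sqrt d$-Lipschitz. By strong convexity, changing $\theta$ at fixed $\mathbf x$ gives

$$\|\Delta B\|\le\kappa\sqrt d\,\|\Delta\theta\|_1,\qquad\|\Delta\Gamma\|\le L\|\Delta B\|.\tag{8}$$

**Step 2: one coordinate at a time.** Fix $\theta$, $\mathbf v$, and an open interval $I\subset[-G+\eta,G-\eta]$ of any length. Put $\mathbf x=\mathbf z+\mathbf v$.

Since $B=\mathbf x-\mathbf H^{-1}\Gamma$, we have $\mathbb E\|B(\mathbf x)\|^2=O(d)$. Also, $(\mathbf C(\mathbf z-\boldsymbol\beta^*))_i$ has variance at most $\sigma^2\kappa$. By Markov's inequality, for a large constant $M$ the events

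$$\mathcal E_i=\{\|B(\mathbf x)\|\le M\sqrt d,\ |B_i(\mathbf x)|\le M,\ |(\mathbf C(\mathbf z-\boldsymbol\beta^*))_i|\le M\}$$

have average probability at least $1/2$.

On $\mathcal E_i$, move $\mathbf x$ to $\mathbf x+s\mathbf e_i$. The right-hand side of Eq. (7) is at most $2G|s|$, so

$$\|\Delta B-s\mathbf e_i\|=\|\mathbf H^{-1}\Delta\Gamma\|\le\sqrt{2\kappa G|s|}.$$

Choose a large constant $S$. At $s=S$ we then have $B_i\ge S/2$ and, for large $d$, $\|B\|\le2M\sqrt d$.

For this vector $B$, each of $U$, $(U+V)/2$ and $2U-V$ has mean absolute value at most $6M$. Lemma 1(a), Eq. (4) and Markov's inequality give

$$G-\Gamma_i\le(a+2b)\,12M/S<\eta$$

once $S$ is large enough. Similarly, $\Gamma_i<-G+\eta$ at $s=-S$. By the Lipschitz property, the set of $s\in[-S,S]$ with $\Gamma_i(\mathbf x+s\mathbf e_i)\in I$ has measure at least $|I|/\kappa$.

Let $f$ be the density of $\mathbf z$. On $\mathcal E_i$, for $|s|\le S$,

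$$f(\mathbf z+s\mathbf e_i)\ge c'f(\mathbf z),\qquad c'=e^{-(SM+\kappa S^2/2)/\sigma^2}.$$

A change of variables now yields

$$2S\,\mathbb P(\Gamma_i(\mathbf x)\in I)=\int_{-S}^S\!\int\mathbb I\big(\Gamma_i(\mathbf z+\mathbf v+s\mathbf e_i)\in I\big)f(\mathbf z+s\mathbf e_i)\,d\mathbf z\,ds\ge\frac{c'|I|}\kappa\,\mathbb P(\mathcal E_i).$$

Thus the expected fraction of coordinates of $\Gamma(\mathbf x)$ in $I$ is at least a constant times $|I|$.

**Step 3: concentration.** Define

$$F=\frac1d\sum_i\operatorname{dist}\big(\Gamma_i(\mathbf z+\mathbf v),\mathbb R\setminus I\big).$$

Step 2, applied to the middle third of $I$, gives $\mathbb EF\ge c|I|^2$ for some $c=c(\eta,\kappa,\sigma)>0$.

Write $\mathbf z=\boldsymbol\beta^*+\sigma\mathbf C^{-1/2}\boldsymbol\xi$ with $\boldsymbol\xi$ standard Gaussian. By Step 1, $F$ is $\sigma\sqrt{L/d}$-Lipschitz in $\boldsymbol\xi$. A $\Lambda$-Lipschitz function of $\boldsymbol\xi$ falls more than $\tau$ below its mean with probability at most $e^{-\tau^2/(2\Lambda^2)}$ (Boucheron, Lugosi, and Massart 2013, Theorem 5.6). With $\tau=\omega^{9/20}$, this gives

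$$\mathbb P(F<c|I|^2-\tau)\le\exp\!\big(-\omega^{-1/10}(k+\log d)/(2\sigma^2)\big).$$

Take a $(\tau\sqrt d/L)$-net of the ball in Eq. (6), and a $d^{-2}$-net of the permitted pairs $(\theta,I)$, viewed as a bounded subset of $\mathbb R^5$. Their product has log-cardinality $O(k\log(1/\omega)+\log d)$, so the union bound tends to zero. By Eqs. (7) and (8), passing to a nearby net point changes $F$ by $O(\tau)$.

Since $|I|^2\ge\omega^{2/5}$ and $\tau=o(\omega^{2/5})$, we obtain $F\ge c|I|^2/2$ uniformly. Each summand of $F$ is at most $|I|/2$ and vanishes outside $I$. The lemma follows from Eq. (6). ∎

### Proof of Theorem 1

Put $\eta=p^2/\kappa$. Apply Lemma 2 with $\eta/3$ in place of $\eta$, and let $c\le1$ be the resulting constant. Set $q=cp/(3\kappa)$.

By Eq. (5), each of $J(u)$, $J(v)$ and $J(2u-v)$ is at least $\eta$. The middle third of $\partial\Phi(2u-v)$ lies in $[-G+\eta/3,G-\eta/3]$. Lemmas 1 and 2 therefore give $m(2u-v)\ge c\eta/3=pq$.

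For the second claim, we induct on $k$. The case $k=0$ and the endpoints $u,v$ are immediate. If $w$ lies strictly between $u$ and $v$, monotonicity gives $\partial\Phi(w)\subset[-G+\eta,G-\eta]$.

Every point $w=u+i2^{-k}(v-u)$ is the midpoint of $u$ or $v$ and a point $w'$ of level $k-1$. Hence

$$J(w)\ge(p/\kappa)\,m(w')\ge(p/\kappa)\,pq^{k-1}\ge pq^k\ge\omega^{1/5}.$$

Lemmas 1 and 2 give $m(w)\ge cJ(w)\ge pq^k$.

For the last claim, take $k=\lceil\log_2j\rceil\le2\log_2j$ and $\gamma=2\log_2(1/q)$. ∎

### Proof of Theorem 2

It suffices to show that, with probability tending to one, two groups of mass at least $p$ force $\theta$ to be bounded and $b$ to be bounded away from zero. Theorem 1 with a larger $\kappa$ then applies.

Use Step 1 of Lemma 2 with $L=\lceil\kappa\rceil$, so that $\mathbf H=\mathbf C$. Eq. (7) holds for every $\theta$, and $\Gamma(\mathbf 0)=\mathbf 0$. Thus $\|\mathbf g\|\le L\|\mathbf z\|$. With probability tending to one, the vectors $\mathbf g$ and $\boldsymbol\zeta=\widehat{\boldsymbol\beta}+\mathbf g$ therefore have norm at most $M\sqrt d$ for all $\theta$, where $M$ is a constant.

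*Upper bound.* On a group of mass at least $p$, the average of $|g_i|$ is at most $M/\sqrt p$. Lemma 1(b) gives $ap\le2M/\sqrt p$, and $b\le2a$ for $d\ge12$. One of the two groups has a nonzero value. On that group $|g_i|\ge\lambda-a/2-b$, so $\lambda$ is bounded as well.

*Lower bound.* Suppose that $b\le b_0$, where $b_0<1/8$ is a constant to be chosen. At the nonzero group, Eq. (5) gives $J\le3b_0$. So at least $pd$ coordinates of $\boldsymbol\zeta$ lie in an interval of length $3b_0$.

Round $\theta$ to a grid of mesh $1/d$. By Eq. (8), $\boldsymbol\zeta$ changes by $o(1)$ in norm. At one of $O(d^3)$ grid points, $\boldsymbol\zeta$ thus belongs to the set $T$ of vectors of norm at most $M\sqrt d$ that have $\lceil pd\rceil$ coordinates in an interval of length $4b_0$. Choosing these coordinates and integrating gives

$$\operatorname{vol}(T)\le e^{M^2d}\int_Te^{-\|\boldsymbol\zeta\|^2}d\boldsymbol\zeta\le e^{M^2d}\,2^d\pi^{d/2}(8b_0)^{pd-1}.$$

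For fixed $\theta$, both $\widehat{\boldsymbol\beta}=\operatorname{prox}_\Omega(\boldsymbol\zeta)$ and $\mathbf g=\boldsymbol\zeta-\operatorname{prox}_\Omega(\boldsymbol\zeta)$ are $1$-Lipschitz functions of $\boldsymbol\zeta$. Hence $\mathbf z=\widehat{\boldsymbol\beta}+\mathbf C^{-1}\mathbf g$ is a $(1+\kappa)$-Lipschitz function of $\boldsymbol\zeta$. The density of $\mathbf z$ is at most $(\kappa/(2\pi\sigma^2))^{d/2}$. Therefore

$$\mathbb P(\boldsymbol\zeta\in T)\le M_1^d(8b_0)^{pd-1},$$

with $M_1$ independent of $b_0$. For small $b_0$ this is at most $e^{-d}$ for large $d$. A union bound over the grid finishes the proof. ∎

### Masses in the Block Model

**Lemma 3** *Assume A.1 and A.3, and fix any kernel. Put $\rho=p/(9\kappa)$ and $\nu=4\sigma^{-1}e^{-\rho^2/(2\sigma^2)}$. For $\sigma\le\min\{1,\rho\}$, with probability tending to one:*

*(a) the primary values exist, and $|u_k-\mu_k|\le(G+2\sigma)\sqrt{2/p}$;*

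*(b) if $w$ is not primary and $m(w)\ge\delta_d$, then $m(w)\le\nu J(w)$;*

*(c) for every $D$ there is $M=M(D,\kappa,p,h)$ such that $m(w)\ge e^{-M/\sigma^2}J(w)-\delta_d$ whenever $|w-u_1|\le D$.*

*Proof.* The estimator depends on the noise only through $\mathbf X^T\boldsymbol\epsilon$. We may write this vector as $\sigma\boldsymbol\xi+\sigma\mathbf R^{1/2}\boldsymbol\xi'$, with $\boldsymbol\xi,\boldsymbol\xi'$ independent standard Gaussian vectors. Then

$$\boldsymbol\zeta=\widehat{\boldsymbol\beta}+\mathbf g=\boldsymbol\beta^*+\mathbf X^T\boldsymbol\epsilon-\mathbf R(\widehat{\boldsymbol\beta}-\boldsymbol\beta^*).$$

Vectors in the range of $\mathbf R$ are constant on each true group. Hence $\zeta_i=\alpha_k+\sigma\xi_i$ on $\mathcal A_k$, for some random numbers $\alpha_k$. By Lemma 1(a) and the strict monotonicity of $x\mapsto x+\partial\Phi(x)$,

$$\widehat\beta_i=w\iff\zeta_i\in w+\partial\Phi(w).\tag{9}$$

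Apply Chernoff's bound to all intervals whose endpoints are $1/d$-quantiles of $\sigma\xi_1$. With probability tending to one, for every $k$ and every interval $I$,

$$\tfrac12|\mathcal A_k|P(I)-A_0\log d\le\#\{i\in\mathcal A_k:\sigma\xi_i\in I\}\le2|\mathcal A_k|P(I)+A_0\log d.\tag{10}$$

Here $P$ is the law of $\sigma\xi_1$ and $A_0$ is an absolute constant. Take $A=4A_0$.

(a) By the law of large numbers, $S_k=\{i\in\mathcal A_k:|\sigma\xi_i|\le\rho\}$ contains more than half of $\mathcal A_k$. Suppose that $\widehat{\boldsymbol\beta}$ is not constant on $S_k$. Split $S_k$ into the indices with the smallest coefficient and the rest. By Lemma 1(b), the two averages of $\boldsymbol\zeta$ differ by at least $a|S_k|/(2d)\ge p/(4\kappa)>2\rho$. This contradicts the definition of $S_k$, so all of $S_k$ receives one value $u_k$.

Since $\mathbf C\succeq\mathbf I$, with probability tending to one,

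$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|\le\|\mathbf z-\boldsymbol\beta^*\|+\|\mathbf g\|\le(2\sigma+G)\sqrt d.$$

Restricting this inequality to $S_k$ proves the bound on $u_k$.

(b) Every member of a nonprimary group has $|\sigma\xi_i|>\rho$, where the density of $P$ is at most $\nu/4$. By Eq. (9), within each true group these noise values lie in two intervals of total length at most $J(w)$. Eq. (10) gives $m(w)\le\nu J(w)/2+\delta_d/2$, which proves (b).

(c) Considering any member of $S_1$ shows that $|\alpha_1-u_1|\le G+\rho$. The interval $w+\partial\Phi(w)-\alpha_1$ therefore lies within distance $D+2G+\rho$ of the origin. Apply Eq. (9) and the lower bound in Eq. (10) to $\mathcal A_1$. ∎

### Proof of Theorem 3

For small $\sigma$ we have $2\sqrt2(G+2\sigma)<3G$. Lemma 3(a) then shows that the primary values are distinct. They are also bounded, because $|\mu_k|\le\sqrt{\kappa/p}$.

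The set $\mathcal D(\mathcal S)$ is exactly the closure of $\mathcal S$ under midpoints and reflections. Indeed, it is closed under both operations. Conversely, the two operations produce $x+y-z=2\cdot\frac{x+y}2-z$ and allow differences to be halved, so they generate every dyadic affine combination.

*Part (a).* Let $w\notin\mathcal S$ and $m(w)\ge\delta_d$. The last two probabilities in Eq. (5) are sums of $m(u)m(v)$ over two families of ordered pairs $(u,v)$. Within either family, each member of a pair determines the other. Pairs with $\min\{m(u),m(v)\}<2m(w)$ therefore contribute at most $8m(w)$ in total.

Let $\Sigma(w)$ be the contribution of the remaining pairs. Lemma 3(b) gives $m(w)\le\nu\kappa(9m(w)+\Sigma(w))$. For small $\sigma$ we have $18\nu\kappa\le1$, and hence

$$m(w)\le2\nu\kappa\,\Sigma(w).\tag{11}$$

In particular, $w$ is the midpoint or reflection of two values whose groups are each at least twice as large. Induction in order of decreasing mass proves (a).

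*Part (b).* Each primary value has mass at least $p/2$. If $\lambda>0$, then $J(0)\ge2/\kappa$, and Lemma 3(c) bounds $m(0)$ below by a positive constant.

A fixed dyadic combination is reached from $\mathcal S$ by a fixed number of midpoints and reflections, all within a bounded distance of $u_1$. At each step $J(w)\ge m(u)m(v)/\kappa$. Lemma 3(c) therefore preserves a positive lower bound on the mass.

*Part (c), upper bound.* Define $s$ by $(2\nu\kappa)^s=1/(8(K+1))$. For small $\sigma$ we have $0<s\le c_2\sigma^2\le1$. Put

$$Z(\delta)=\sum_{w:\,m(w)\ge\delta}m(w)^s.$$

Raise Eq. (11) to the power $s$ and use subadditivity. Each ordered pair produces one midpoint and one reflection. Thus, for $\delta\ge\delta_d$,

$$Z(\delta)\le K+1+\frac{Z(2\delta)^2}{4(K+1)}.$$

Since $Z(\delta)=0$ for $\delta>1$, induction gives $Z(\delta)\le2(K+1)$. The upper bound follows from $N(\delta)\le\delta^{-s}Z(\delta)$.

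*Part (c), lower bound.* Consider the dyadic points between $u_1$ and $u_2$. A point $w$ of level $k$ is the midpoint of an endpoint and a point $w'$ of level $k-1$. Lemma 3(c) and Eq. (5) give

$$m(w)\ge2q\,m(w')-\delta_d,\qquad q=e^{-M'/\sigma^2},$$

where $M'$ depends only on $\kappa$ and $p$. By induction, all points of level $k$ have mass at least $\frac p2q^k$, provided that $\frac p2q^k\ge\delta_d$.

Take $k=\lfloor\sigma^2\log(p/(2\delta))/M'\rfloor$ and $c_1=(\log2)/M'$. For small $\sigma$,

$$N(\delta)\ge2^k\ge\tfrac12\big(p/(2\delta)\big)^{c_1\sigma^2}\ge\tfrac14\delta^{-c_1\sigma^2}.\qquad∎$$

### Proof of Theorem 4

(a) A section can have a kink at $w$ only if one of $U_2,\dots,U_r$ equals $w$. For $w\ne0$, this gives

$$J(w)\le\big(a+2b(r-1)h(\mathbf e_1)\big)m(w).$$

Since $\nu\to0$ as $\sigma\to0$, Lemma 3(b) excludes nonzero, nonprimary values of mass at least $\delta_d$ when $\sigma$ is small.

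(b) Ordered weighted sums satisfy the hypothesis of (a). Conversely, suppose that $h$ is polyhedral but is not linear on the open cone $O=\{x_1<\dots<x_r\}$. Then $r\ge3$, because $h$ is homogeneous and translation invariant.

A generic segment in $O$ joining two different regions of linearity crosses a facet at a relative interior point $\mathbf x^0$. Near $\mathbf x^0$ we have $h=\max\{l_1,l_2\}$ for linear forms $l_1,l_2$, where

$$l_1(\mathbf x)-l_2(\mathbf x)=\langle\mathbf c,\mathbf x\rangle,\qquad\mathbf c\ne\mathbf 0,\qquad\langle\mathbf c,\mathbf x^0\rangle=0.$$

By translation invariance, we may assume that all coordinates of $\mathbf x^0$ are positive. Choose $j$ with $c_j\ne0$.

Take $\mathbf C=\mathbf I$ and fix any $\theta$ with $a,b>0$. Use $r-1$ true groups of nearly equal size, indexed by $i\ne j$, with values $\mu_i=Tx_i^0$. Here $T$ is a large constant, $p=1/r$, and $\kappa$ is chosen afterwards so that A.1 and A.3 hold. Lemma 3(a) gives $u_i=Tx_i^0+O(1)$, with an error bound independent of $T$.

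Define $w$ by $c_jw+\sum_{i\ne j}c_iu_i=0$. Then $w=Tx_j^0+O(1)$. For large $T$, the value $w$ is nonzero and differs from every $u_i$. By homogeneity, the section of $h$ through $(u_i)_{i\ne j}$ has a kink of size $|c_j|$ at $w$. Hence

$$J(w)\ge b|c_j|(p/2)^{r-1}.$$

Lemma 3(c) now bounds $m(w)$ below by a positive constant, for every small fixed $\sigma$. ∎
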